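# A short proof of the strong oracle property for Cox's model with NP-dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradic, Fan and Jiang (2011) state that, in Cox's model of nonpolynomial (NP) dimension, the biased oracle estimator is with overwhelming probability a local maximizer of the folded-concave penalized partial likelihood. We give a short proof built on strong convexity, Jensen's inequality and the fact that a partial likelihood ratio has mean at most one. It keeps their penalty class, tuning rate and probability bound, and discards three moment assumptions. One hypothesis must be amended, because the theorem is false as printed: the constant in its correlation condition cannot be arbitrary. We find the sharp threshold for that constant. For SCAD and MCP with strong signals, no amendment is needed.

## 1. Introduction

When covariates far outnumber observations, one would like a penalized estimator to equal the estimator computed with knowledge of the true support. This is the strong oracle property. For least squares, Zhao and Yu (2006) showed that the LASSO needs an irrepresentable condition to find the support. Kim, Choi and Oh (2008) and Zhang (2010) showed that folded-concave penalties [Fan and Li (2001)] need much less. Other losses were treated by Fan and Lv (2011), Fan, Xue and Zou (2014) and Loh and Wainwright (2017).

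For Cox's model, Fan and Li (2002) obtained an oracle property in fixed dimension. The NP-dimensional result is Theorem 4.3 of Bradic, Fan and Jiang (2011), hereafter BFJ. Later work uses different hypotheses. Huang et al. (2013) and Lv et al. (2018) study the LASSO. Fan, Gong and Sun (2021) prove a strong oracle property for SCAD-type penalties, assuming localized sparse eigenvalues and a sup-norm bound on the error of the oracle estimator. Nishiyama (2026) treats a reparameterized estimator with fixed sparsity.

We return to BFJ's theorem. Its proof uses two exponential inequalities for the score, a third-order Taylor expansion, matrix perturbation theory and several supplementary lemmas. Sections 2–4 below replace all of this, including the construction of the oracle estimator. Two points about the statement come first.

*The printed theorem is false.* In bounding the inactive score, BFJ replace an integral against the failure counting process by the supremum of its integrand, which loses a factor of order $n$. Proposition 5.1 gives a LASSO counterexample. We restrict the constant in their Condition 8, and show that the restriction is sharp.

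*Constants do not depend on $n$.* We apply this convention to the neighborhood, bounds and equicontinuity in their Condition 2, and to the gap in their Condition 7(ii). Their proof uses the conditions in this way. So read, the conditions are stronger than they look: they force covariates of bounded range and sparsity $O(\log^2 n)$. We have not seen these consequences noted elsewhere, and we use both. Section 5.3 covers looser readings, which allow unbounded covariates and polynomial sparsity.

### 1.1. Model setup

We observe $n$ i.i.d. subjects on $[0,\tau]$ under independent right censoring. Subject $i$ has follow-up time $Z_i$, failure indicator $\delta_i$, left-continuous covariates $\mathbf X_i(t)\in\mathbb R^p$ and hazard $\lambda_0(t)\exp\{\boldsymbol\beta^{*T}\mathbf X_i(t)\}$. Let $\Lambda_0$ be the cumulative baseline hazard.

The nonzero coordinates of $\boldsymbol\beta^*$ are the first $s$, where $1\le s<p$ and $s=O(n^\alpha)$ with $\alpha<1$. Subscripts 1 and 2 on bold symbols denote the active and inactive blocks, and $\mathbf S_i$ is the active block of $\mathbf X_i$. Put
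$$\beta_n^*=\min_{j\le s}|\beta_j^*|,\qquad u_n=n^\nu,\qquad \nu=(0.5\alpha+\alpha_1-1)_++\alpha_2,$$
where $\alpha_1,\alpha_2>0$ are BFJ's exponents. We use only that $\nu>0$. The norm $\|\cdot\|_{2,\infty}$ of a matrix is its largest Euclidean row norm.

### 1.2. Counting process notation

Let $N_i(t)=1\{Z_i\le t,\delta_i=1\}$ and $Y_i(t)=1\{Z_i\ge t\}$. The compensator of $N_i$ is given by $d\Lambda_i=Y_ie^{\boldsymbol\beta^{*T}\mathbf X_i}d\Lambda_0$, and $M_i=N_i-\Lambda_i$. A bar denotes summation over subjects, and integrals are over $[0,\tau]$. Thus $\bar N(\tau)\le n$ and $\mathbb E\bar\Lambda(\tau)\le n$.

On a nonempty risk set, define the probability weights
$$w_i(\boldsymbol\beta,t)=\frac{Y_i(t)e^{\boldsymbol\beta^T\mathbf X_i(t)}}{\sum_lY_l(t)e^{\boldsymbol\beta^T\mathbf X_l(t)}},\qquad w_i^*(t)=w_i(\boldsymbol\beta^*,t).$$
Then $d\Lambda_i=w_i^*\,d\bar\Lambda$. Let $\mathbf E_n(\boldsymbol\beta,t)$ and $\mathbf V(\boldsymbol\beta,t)$ be the mean and covariance matrix of the $\mathbf X_i(t)$ under these weights. The log partial likelihood, score and information are
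$$Q_n(\boldsymbol\beta)=\sum_i\int\log w_i(\boldsymbol\beta,t)\,dN_i,\qquad \boldsymbol\xi=\nabla Q_n(\boldsymbol\beta^*)=\sum_i\int\{\mathbf X_i-\mathbf E_n(\boldsymbol\beta^*,t)\}\,dM_i,$$
$$\mathbf H(\boldsymbol\beta)=-\frac1n\nabla^2Q_n(\boldsymbol\beta)=\frac1n\int\mathbf V(\boldsymbol\beta,t)\,d\bar N.$$

### 1.3. The penalty function

The criterion is $\mathcal C(\boldsymbol\beta)=Q_n(\boldsymbol\beta)-n\lambda_n\sum_j\rho(|\beta_j|)$, where $\rho=\rho(\cdot\,;\lambda_n)$. Our conditions carry letters, to distinguish them from BFJ's. The first is part of their Condition 1.

**Condition A.** The function $\rho$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, and $\rho_0=\rho'(0+)$ is a positive constant.

Let $\kappa$ be the least number such that $\rho'$ is $\kappa$-Lipschitz on each interval $[\,|\beta_j^*|-\beta_n^*/2,\ |\beta_j^*|+\beta_n^*/2\,]$, $j\le s$.

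Section 2 gives a deterministic criterion, Section 3 bounds the score, and Section 4 proves the theorem. Section 5 contains the counterexample and two extensions, on which the earlier sections do not depend.

## 2. Identification

We solve the restricted problem and then check the inactive gradient, as in Wainwright (2009), Fan and Lv (2011) and BFJ. One curvature bound gives existence, uniqueness and the error rate together. Let
$$\mathcal B(r)=\{(\boldsymbol\beta_1,\mathbf 0):\|\boldsymbol\beta_1-\boldsymbol\beta_1^*\|_2\le r\},\qquad g=\|\boldsymbol\xi_1\|_2/n+\sqrt s\,\lambda_n\rho'(\beta_n^*).$$

**Theorem 2.1.** *Assume Condition A. Let $0<r\le\beta_n^*/2$ and $m>0$, and suppose that $\lambda_{\min}(\mathbf H_{11})\ge\lambda_n\kappa+m$ on $\mathcal B(r)$. Then the restriction of $\mathcal C$ to $\mathcal B(r)$ has a unique local maximizer $\hat{\boldsymbol\beta}^o$, and $\|\hat{\boldsymbol\beta}^o-\boldsymbol\beta^*\|_2\le g/m$.*

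*Let $L=\sup_{\mathcal B(r)}\|\mathbf H_{21}\|_{2,\infty}$. If*
$$g<mr\qquad\text{and}\qquad \|\boldsymbol\xi_2\|_\infty/n+Lg/m<\lambda_n\rho_0,\tag{1}$$
*then $\hat{\boldsymbol\beta}^o$ is a strict local maximizer of $\mathcal C$ on $\mathbb R^p$.*

*Proof.* No active coordinate vanishes on $\mathcal B(r)$. Hence $F(\boldsymbol\beta_1)=-\mathcal C(\boldsymbol\beta_1,\mathbf 0)/n$ is differentiable and $m$-strongly convex there, and it has a unique local minimizer $\boldsymbol\beta_1^*+\mathbf h$. Minimality gives $\mathbf h^T\nabla F(\boldsymbol\beta_1^*+\mathbf h)\le0$. Since $\rho'$ is nonincreasing, $\|\nabla F(\boldsymbol\beta_1^*)\|_2\le g$. Therefore
$$m\|\mathbf h\|_2^2\le\mathbf h^T\{\nabla F(\boldsymbol\beta_1^*+\mathbf h)-\nabla F(\boldsymbol\beta_1^*)\}\le g\|\mathbf h\|_2.$$

Under (1) we have $\|\mathbf h\|_2<r$, and for $j>s$ the mean value theorem gives
$$|\partial_jQ_n(\hat{\boldsymbol\beta}^o)|\le|\xi_j|+nL\|\mathbf h\|_2<n\lambda_n\rho_0.$$
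By continuity, $|\partial_jQ_n(\boldsymbol\beta)|<n\lambda_n\rho'(|\beta_j|)$ for all $j>s$ on a small ball about $\hat{\boldsymbol\beta}^o$. In that ball, moving a nonzero inactive coordinate to zero strictly increases $\mathcal C$. So $\mathcal C(\boldsymbol\beta)\le\mathcal C(\boldsymbol\beta_1,\mathbf 0)\le\mathcal C(\hat{\boldsymbol\beta}^o)$, with equality throughout only at $\hat{\boldsymbol\beta}^o$. ∎

## 3. A large deviation bound

The next condition is the first half of BFJ's Condition 2(iv). Suprema are over times at which the risk set is nonempty.

**Condition B.** There are a nonrandom function $\mathbf e(t)$ and a constant $K$ such that $c_n=\sup_t\|\mathbf E_n(\boldsymbol\beta^*,t)-\mathbf e(t)\|_\infty\le K$ almost surely.

**Lemma 3.1.** *Under Condition B, almost surely, $\|\mathbf X_i(t)-\mathbf X_l(t)\|_\infty\le2K$ whenever $i$ and $l$ are at risk at time $t$. Hence all entries of $\mathbf V(\boldsymbol\beta,t)$ and $\mathbf H(\boldsymbol\beta)$ are at most $K^2$ in absolute value, for every $\boldsymbol\beta$.*

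*Proof.* Fix $t$ and $j$. Suppose that $\{Y_i(t)=1,\ X_{ij}(t)>e_j(t)+K\}$ has positive probability. By independence, it occurs for all $n$ subjects at once with positive probability. Their weighted mean then exceeds $e_j(t)+K$, contrary to Condition B. The lower bound is symmetric.

This proves the first claim at all rational $t$. It extends to all $t$ because $\mathbf X_i$ is left continuous and $Y_i$ is nonincreasing. Finally, a variable with range at most $2K$ has variance at most $K^2$. ∎

**Theorem 3.1.** *Under Condition B, $P(|\xi_j|>nx)\le2\exp\{-nx^2/(2K^2)\}$ for all $j$ and all $x>0$.*

*Proof.* Let $q_i(t)$ be any predictable probability weights on the risk set, and put
$$R(t)=\prod_{i:\,N_i(t)=1}q_i(Z_i)/w_i^*(Z_i).$$
Then $dR=R(t-)\sum_i(q_i/w_i^*-1)\,dN_i$, where the sum is over the risk set. Also
$$\sum_i(q_i/w_i^*-1)\,d\Lambda_i=\sum_i(q_i-w_i^*)\,d\bar\Lambda=0.$$
So $R$ is a nonnegative local martingale, and
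$$\mathbb ER(\tau)\le1.\tag{2}$$

Take $q_i=w_i(\boldsymbol\beta,\cdot)$, where $\boldsymbol\beta$ is $\boldsymbol\beta^*$ with $\theta$ added to its $j$th coordinate. Since $H_{jj}\le K^2$,
$$\log R(\tau)=Q_n(\boldsymbol\beta)-Q_n(\boldsymbol\beta^*)\ge\theta\xi_j-nK^2\theta^2/2.$$
Thus $\mathbb Ee^{\theta\xi_j}\le e^{nK^2\theta^2/2}$. Apply Markov's inequality with $\theta=\pm x/K^2$. ∎

For bounded covariates, a bound of this form is Lemma 3.3 of Huang et al. (2013). The martingale in (2) is well known; see, for example, ter Schure et al. (2024).

## 4. Strong oracle property

For $\ell=0,1,2$, let $S_n^{(\ell)}(\boldsymbol\beta_1,t)=n^{-1}\sum_iY_i\mathbf S_i^{\otimes\ell}e^{\boldsymbol\beta_1^T\mathbf S_i}$. We need BFJ's Condition 2(i)–(iii) only for these active blocks.

**Condition C.** There are a constant $r_0>0$ and nonrandom functions $s^{(\ell)}$ such that $\|S_n^{(\ell)}-s^{(\ell)}\|_2\to0$ in probability, uniformly on $\mathcal B(r_0)\times[0,\tau]$. On this set the $s^{(\ell)}$ are bounded in norm and equicontinuous at $\boldsymbol\beta_1^*$, and $s^{(0)}$ is bounded away from zero. Also, $\Lambda_0(\tau)$ is bounded.

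Evaluating at $\boldsymbol\beta_1^*$, put
$$\mathbf v(t)=s^{(2)}/s^{(0)}-(s^{(1)}/s^{(0)})^{\otimes2},\qquad \boldsymbol\Sigma=\int\mathbf v\,s^{(0)}d\Lambda_0.$$
Both are bounded in spectral norm.

**Lemma 4.1.** *Under Condition C, $\sup_{\mathcal B(r_n)}\|\mathbf H_{11}-\boldsymbol\Sigma\|_2=o_P(1)$ whenever $r_n\to0$.*

*Proof.* As in Andersen and Gill (1982), write
$$\mathbf H_{11}(\boldsymbol\beta)-\boldsymbol\Sigma=\frac1n\int\{\mathbf V_{11}(\boldsymbol\beta,t)-\mathbf v\}\,d\bar N+\int\mathbf v\,(S_n^{(0)}-s^{(0)})(\boldsymbol\beta_1^*,t)\,d\Lambda_0+\frac1n\int\mathbf v\,d\bar M.$$
The first two terms are uniformly $o_P(1)$ by Condition C. The squared Frobenius norm of the third has mean $n^{-2}\,\mathbb E\int\|\mathbf v\|_F^2\,d\bar\Lambda=O(s/n)\to0$. ∎

**Condition D.** For some constant $\mu>0$, $\lambda_{\min}(\boldsymbol\Sigma)\ge\lambda_n\kappa+\mu$. Moreover,
$$\lambda_n\gg u_n/\sqrt n,\qquad \sqrt s\,\lambda_n\rho'(\beta_n^*)\ll\min(1,\beta_n^*),\qquad \lambda_n=O(\beta_n^*).$$

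This follows from BFJ's Conditions 6 and 7. Only the last relation needs an argument. Their concavity index $\kappa_0\ge\kappa$ is taken over a cube of half-width $\beta_n^*$, so it is also a Lipschitz constant for $\rho'$ on $[0,\beta_n^*]$. Their Condition 7(ii) gives $\lambda_n\kappa_0<\lambda_{\min}(\boldsymbol\Sigma)=O(1)$. Hence
$$\lambda_n\rho_0\le\lambda_n\rho'(\beta_n^*)+\lambda_n\kappa_0\beta_n^*=O(\beta_n^*).$$

The next lemma is the reason the printed tuning rate survives the lost factor $n$.

**Lemma 4.2.** *Under Conditions C and D, $s+\|\boldsymbol\beta^*\|_2^2=O(\log^2n)$.*

*Proof.* By Condition C and Lemma 4.1, there is a constant $a\ge e$ such that, for every large $n$, some sample satisfies both $\lambda_{\min}\{\mathbf H_{11}(\boldsymbol\beta^*)\}\ge\mu/2$ and
$$\sum_iw_i^*e^{\mathbf h^T\mathbf S_i}=\frac{S_n^{(0)}(\boldsymbol\beta_1^*+\mathbf h,t)}{S_n^{(0)}(\boldsymbol\beta_1^*,t)}\le a\qquad\text{for all }t\le\tau,\ \|\mathbf h\|_2\le r_0.$$
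Fix this sample and a time $t$. For $i$ at risk, put $y_i=\log(a/w_i^*)$. Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives $\sum_iw_i^*y_i^2\le\log^2(an)$.

Keeping only the $i$th term in the display and aligning $\mathbf h$ with $\mathbf S_i$ gives $r_0\|\mathbf S_i\|_2\le y_i$. Also, $\boldsymbol\beta_1^{*T}\mathbf S_i+y_i$ does not depend on $i$. Therefore both
$$r_0^2\operatorname{tr}\mathbf V_{11}(\boldsymbol\beta^*,t)\qquad\text{and}\qquad\boldsymbol\beta_1^{*T}\mathbf V_{11}(\boldsymbol\beta^*,t)\boldsymbol\beta_1^*$$
are at most $\log^2(an)$. Integrating against $d\bar N/n$ gives the same bound for $r_0^2s\mu/2$ and $\|\boldsymbol\beta^*\|_2^2\,\mu/2$. ∎

**Condition E.** With probability tending to one,
$$\rho'(\beta_n^*)\sup_t\sup_{\boldsymbol\beta\in\mathcal B(\beta_n^*)}\|\mathbf V_{21}(\boldsymbol\beta,t)\|_{2,\infty}\le C\rho_0,\tag{3}$$
where $C=C_n\ge0$ satisfies $\limsup C\sqrt s<\mu$.

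Inequality (3) is the first bound in BFJ's Condition 8, where any finite $C$ is allowed. The restriction on $C$ is our one amendment. It is void when $\rho'(\beta_n^*)=0$.

Let $\gamma_n=\sqrt s\{n^{-1/2}+\lambda_n\rho'(\beta_n^*)\}$. Given radii $r_n$, let $\mathcal E_n$ be the event that the restriction of $\mathcal C$ to $\mathcal B(r_n)$ has a unique local maximizer $\hat{\boldsymbol\beta}^o$, and that $\hat{\boldsymbol\beta}^o$ is a strict local maximizer of $\mathcal C$ on $\mathbb R^p$.

**Theorem 4.1 (Strong oracle).** *Under Conditions A–E, there are radii $r_n\gg\gamma_n$ and events $G_n$ with $P(G_n)\to1$ such that $\hat{\boldsymbol\beta}^o$ exists on $G_n$, $\|\hat{\boldsymbol\beta}^o-\boldsymbol\beta^*\|_2=O_P(\gamma_n)$, and, for all large $n$,*
$$P(G_n\setminus\mathcal E_n)\le(p-s)e^{-u_n}.$$

*Proof.* Put $x_n=2K\sqrt{u_n/n}$ and $g_n=\sqrt s\{x_n+\lambda_n\rho'(\beta_n^*)\}$. Lemma 4.2 and Condition D give
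$$s=O(\log^2n)\ll\sqrt{u_n},\qquad u_n\ll\sqrt n\,\lambda_n=O(\sqrt n\log n).\tag{4}$$
Hence $sx_n\ll\min(1,\lambda_n)$, and so $g_n\ll\min(1,\beta_n^*)$. Choose $r_n$ with $g_n\ll r_n\ll\min(1,\beta_n^*)$.

For $\eta>0$, let $G_n(\eta)$ be the event that, throughout $\mathcal B(r_n)$,
$$\lambda_{\min}(\mathbf H_{11})\ge\lambda_n\kappa+\mu-\eta,\qquad \sqrt s\,\rho'(\beta_n^*)\|\mathbf H_{21}\|_{2,\infty}\le(C\sqrt s+\eta)\rho_0.$$
Its probability tends to one by Lemma 4.1 and (3). Fix $\epsilon>0$ with $C\sqrt s\le\mu-3\epsilon$ for large $n$, and set $G_n=G_n(\epsilon)$ and $m=\mu-\epsilon$.

On $G_n$, Theorem 2.1 provides $\hat{\boldsymbol\beta}^o$ with error at most $g/m$. This is $O_P(\gamma_n)$, because $\max_j\mathbb E\xi_j^2=O(n)$ by Theorem 3.1.

Suppose in addition that $\|\boldsymbol\xi\|_\infty\le nx_n$. Lemma 3.1 gives $L\le K^2\sqrt s$. For large $n$ we then have $g\le g_n<mr_n$ and
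$$\frac{\|\boldsymbol\xi_2\|_\infty}n+\frac{Lg}m\le\Big(1+\frac{K^2s}m\Big)x_n+\frac{\mu-2\epsilon}{\mu-\epsilon}\lambda_n\rho_0<\lambda_n\rho_0.$$
So (1) holds and $\mathcal E_n$ occurs. Finally, Theorem 3.1 and $p\le(s+1)(p-s)$ give, for large $n$,
$$P(\|\boldsymbol\xi\|_\infty>nx_n)\le2pe^{-2u_n}\le(p-s)e^{-u_n}.\qquad∎$$

This is the conclusion of BFJ's Theorem 4.3, with $G_n$ expressing its qualifier "with probability tending to one". Theorem 5.1 removes that qualifier. Our estimator is their biased oracle estimator, since any restricted local maximizer with error $O_P(\gamma_n)$ lies in $\mathcal B(r_n)$ with probability tending to one. We have not used their Conditions 3 and 5, their bound on the score variances, or the $O_P(n^{\alpha_1})$ part of their Condition 8.

For the LASSO, $\kappa=0$, and Condition E asks that $\sqrt s\,\|\mathbf V_{21}\|_{2,\infty}$ stay below $\mu$. For SCAD and MCP with $\beta_n^*\gg\lambda_n$, the derivative $\rho'$ eventually vanishes on $[\beta_n^*/2,\infty)$, so we may take $\kappa=C=0$. This gives BFJ's Theorem 4.5 without its correlation assumption.

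## 5. Sharpness and extensions

### 5.1. The amendment is necessary

The obstruction is the familiar failure of the LASSO without an irrepresentable condition [Zhao and Yu (2006), Lv et al. (2018)].

**Proposition 5.1.** *For each fixed $s\ge1$, there is a model that satisfies every hypothesis of BFJ's Theorem 4.3, in which the oracle estimator is a local maximizer of $\mathcal C$ with probability tending to zero. In such models, Conditions A–D and (3) can hold with $C\sqrt s/\mu$ arbitrarily close to $1$.*

*Proof.* Let $p=s+1$ and $b>1$. Let $X_1,\dots,X_s$ be independent symmetric random signs, constant in time, and let $X_p=(b/s)\sum_{j\le s}X_j$. Take $\lambda_0\equiv1$, censoring only at $\tau$, and
$$\rho(t)=t,\qquad\beta_j^*=n^{-1/8}\ \ (j\le s),\qquad\lambda_n=n^{-1/4},\qquad\alpha=\alpha_1=\alpha_2=1/8.$$

The covariates take finitely many values and the hazards are bounded. So BFJ's moment conditions hold, and their Condition 2 follows from the Glivenko–Cantelli theorem. Since $\boldsymbol\beta^*\to\mathbf 0$, we have $\mathbf V(\boldsymbol\beta,t)\to\operatorname{cov}(\mathbf X)$ in probability, uniformly on $\mathcal B(\beta_n^*)\times[0,\tau]$, and $\boldsymbol\Sigma\to(1-e^{-\tau})\mathbf I$. Their rate conditions reduce to $n^{-3/8}\ll\lambda_n\ll\beta_n^*$, and $\kappa_0=0$. Their Condition 8 holds surely with $C=b\sqrt s$.

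The oracle estimator has error $O_P(n^{-1/4})$, so its active coordinates are positive with probability tending to one. Stationarity then gives $\partial_jQ_n=n\lambda_n$ for $j\le s$. Therefore
$$\partial_pQ_n=\frac bs\sum_{j\le s}\partial_jQ_n=bn\lambda_n>n\lambda_n,$$
and increasing $\beta_p$ from zero increases $\mathcal C$.

Condition D holds with any $\mu<1-e^{-\tau}$, and (3) holds with any $C>b/\sqrt s$. Take $b$ close to $1$ and $\tau$ large. ∎

### 5.2. An unconditional probability bound

BFJ's argument gives no rate for the event on which the information matrix is well behaved. We supply one, so that the exponential bound holds with no qualifier.

**Theorem 5.1.** *In Theorem 4.1, $P(\mathcal E_n)\ge1-2(p-s)e^{-u_n}$ for all large $n$.*

*Proof.* Let $k=\lceil n^{0.9}\rceil$. For a set $I$ of $k$ subjects, write $w_I=\sum_{i\in I}w_i$. Apply (2) with $q_i\propto w_i^*e^{-1\{i\in I\}}$. The normalizing factor is $1-(1-e^{-1})w_I^*\le e^{-w_I^*/2}$, and at most $k$ members of $I$ fail. Hence
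$$\mathbb E\exp\Big\{\tfrac12\int w_I^*\,d\bar N-k\Big\}\le1.$$
Call a sample *balanced* if it satisfies the conclusion of Lemma 3.1 and $\int w_I^*\,d\bar N\le6k\log n$ for every such $I$. By a union bound, this fails with probability at most $n^ke^kn^{-3k}\le e^{-k}$.

Delete $I$ from a balanced sample, keeping the divisor $n$ in $\mathbf H$, and let $\boldsymbol\beta\in\mathcal B(r_n)$. The entry $V_{jl}(\boldsymbol\beta,t)$ is the mean of $\frac12(X_j-X_j')(X_l-X_l')$ over two independent draws from the weights. Deletion conditions both draws to avoid $I$, so at each remaining failure time it changes this entry by at most $8K^2w_I(\boldsymbol\beta,t)$. By Lemmas 3.1 and 4.2,
$$w_I(\boldsymbol\beta,t)\le e^{2K\sqrt s\,r_n}w_I^*(t)=n^{o(1)}w_I^*(t).$$
Deletion also removes at most $k$ failures. So it changes each entry of $\mathbf H(\boldsymbol\beta)$ by at most $n^{-0.1+o(1)}=o(1/s)$. Consequently, for large $n$, if two balanced samples differ in at most $k$ subjects and one lies in $G_n(\epsilon/2)$, then the other lies in $G_n$.

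We now use Talagrand (1995, Proposition 2.1.1): in a product of $n$ copies of a probability space, the points at Hamming distance at least $k$ from a set $A$ have outer probability at most $e^{-k^2/n}/P(A)$. Let $A$ consist of the balanced samples in $G_n(\epsilon/2)$, so that $P(A)\ge1/2$ for large $n$. By (4),
$$P(G_n^c)\le e^{-k}+2e^{-k^2/n}\le3\exp(-n^{0.8})\le e^{-u_n}.$$
Add this to the bound of Theorem 4.1. ∎

### 5.3. Unbounded covariates and shrinking neighborhoods

One could read BFJ's Condition 2 more loosely, with a random bound on $c_n$ or a neighborhood that shrinks with $n$. Theorem 2.1 still applies, and their Cramér condition becomes useful.

**Theorem 5.2.** *Assume Conditions A, D and E. Let $r_n\to0$ satisfy $\gamma_n\ll r_n\le\beta_n^*/2$, and assume Condition C with $2r_n$ in place of $r_0$. Instead of Condition B, assume that $c_n=O_P(1)$ and that the processes $\varepsilon_{ij}(t)=\int_0^t(X_{ij}-e_j)\,dM_i$ are square integrable martingales with*
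$$\mathbb E|\varepsilon_{ij}(\tau)|^k\le k!\,M_0^{k-2}\sigma_j^2/2\quad(k\ge2),\qquad\max_j\sigma_j^2=O(u_n),$$
*for a constant $M_0$. If*
$$\lambda_n\gg\log(np)\sqrt{s/n},\tag{5}$$
*then $P(G_n'\setminus\mathcal E_n)\le4(p-s)e^{-c_1u_n}$ for some $c_1>0$ and some events $G_n'$ with $P(G_n')\to1$.*

*Proof.* We bound the three random quantities in (1).

*Active score.* Its predictable variation has trace $\int\operatorname{tr}\mathbf V_{11}(\boldsymbol\beta^*,t)\,d\bar\Lambda=O_P(ns)$. Lenglart's inequality gives $\|\boldsymbol\xi_1\|_2=O_P(\sqrt{ns})$.

*Inactive score.* Following BFJ, write $\xi_j=\sum_i\varepsilon_{ij}(\tau)-\int(E_{nj}-e_j)\,d\bar M$. By Bernstein's inequality, the sum exceeds $\sqrt n\,u_n$ in absolute value with probability at most $2e^{-c_1u_n}$, for some $c_1\in(0,1/2]$.

For predictable $f$ with $|f|\le1$, the exponential supermartingale and $e^f-1-f\le f^2$ give $\mathbb E\exp\{\int f\,d\bar M-\int f^2d\bar\Lambda\}\le1$. Take $f=\pm n^{-1/2}(E_{nj}-e_j)$, truncated to $[-1,1]$. The event $\{c_n^2\le n,\ c_n^2\bar\Lambda(\tau)\le nu_n/2\}$ has probability tending to one. Within it, the integral in $\xi_j$ exceeds $\sqrt n\,u_n$ in absolute value with probability at most $2e^{-u_n/2}$. So, within this event, $\|\boldsymbol\xi_2\|_\infty\le2\sqrt n\,u_n=o(n\lambda_n)$ except with probability $4(p-s)e^{-c_1u_n}$.

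*Cross information.* Put $T_{jk}=n^{-1}\int\sum_iw_i^*|X_{ij}-e_j|^k\,d\bar N$. At a failure of subject $i$, the jump of $\varepsilon_{ij}$ is $X_{ij}-e_j$. Compensation and Doob's inequality give
$$\mathbb ET_{jk}=\mathbb E\int|X_{1j}-e_j|^k\,dN_1\le2^k\,\mathbb E\sup_t|\varepsilon_{1j}(t)|^k\le4^k\,\mathbb E|\varepsilon_{1j}(\tau)|^k.$$
With $k=\lceil\log(np)\rceil$, Jensen's and Markov's inequalities yield $\max_jT_{j4}^{1/4}\le(\sum_jT_{jk})^{1/k}=O_P(k)$. Uniformly on $\mathcal B(r_n)\times[0,\tau]$,
$$\sum_i\frac{w_i(\boldsymbol\beta,t)^2}{w_i^*(t)}=\frac{S_n^{(0)}(2\boldsymbol\beta_1-\boldsymbol\beta_1^*,t)\,S_n^{(0)}(\boldsymbol\beta_1^*,t)}{S_n^{(0)}(\boldsymbol\beta_1,t)^2}=O_P(1).$$
By the Cauchy–Schwarz inequality, uniformly in $j$ and $\boldsymbol\beta\in\mathcal B(r_n)$,
$$H_{jj}(\boldsymbol\beta)\le\frac1n\int\sum_iw_i(\boldsymbol\beta,t)(X_{ij}-e_j)^2\,d\bar N\le O_P(1)\,T_{j4}^{1/2}.$$
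Since $\mathbf H$ is positive semidefinite, $\|\mathbf H_{21}\|_{2,\infty}^2\le\|\mathbf H_{11}\|_2\max_jH_{jj}$. Hence $L=O_P\{\log(np)\}$.

We now have $g=o_P(r_n)$ and, by (5), $L\|\boldsymbol\xi_1\|_2/n=o_P(\lambda_n)$. The curvature and the penalty term in (1) are controlled on $G_n(\epsilon)$ exactly as in Theorem 4.1. Theorem 2.1 completes the proof. ∎

Lemma 4.2 does not use Condition B. So, for a fixed neighborhood, (5) is automatic when $\log p=O(n^\delta)$ with $\delta<\nu$, the range that BFJ identify as nontrivial. In that range the printed tuning rate holds for unbounded covariates too.

## 6. Discussion

BFJ's strong oracle theorem cannot be proved verbatim. Once the constant in its correlation condition is placed below the sharp threshold $\mu/\sqrt s$, it holds with the printed tuning rate and exponential bound. The proof needs only curvature of the restricted problem and a tail bound for the score at the true parameter.

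Polynomial sparsity is compatible with BFJ's regularity conditions only if their neighborhood is allowed to shrink. In that enlarged setting we have proved the result under the additional requirement (5), and we do not know whether it can be dropped.
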